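# Convergence rate of the inertial Forward–Backward algorithm for general momentum sequences and bounded level sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the inertial Forward–Backward algorithm with step size at most $1/L$, for a convex composite problem in a Hilbert space whose initial sublevel set is bounded. We prove that the objective error is $O(1/n)$ for every sequence of momentum parameters $a_n\in[0,1]$, with a constant independent of the sequence. For every non-decreasing sequence, we then determine the dimension-free worst-case error within a factor of order $\log^2 n$, by an explicit scalar recursion. The logarithms disappear when $\limsup n(1-a_n)<3$. In particular, for $a_n=\frac n{n+b}$ the exact order is $1/n$ if $0\le b<3/2$, $1/(n\log n)$ if $b=3/2$, and $n^{-2b/3}$ if $3/2<b<3$. On this class of problems the known rate $n^{-2b/3}$, which is optimal for the continuous model, is therefore not optimal for the algorithm when $b\le 3/2$.

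**Keywords** Convex optimization · Inertial FB algorithm · Nesterov's rule · Worst-case analysis · Lower bounds

**Mathematics Subject Classification** 90C25 · 65K10 · 90C60

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space. We consider the problem

$$\min_{x\in\mathcal H}F(x),\qquad F=f+g, \tag{M}$$

under the following hypotheses:

- **H.1** $f:\mathcal H\to\mathbb R$ is convex and differentiable, and $\nabla f$ is $L$-Lipschitz.
- **H.2** $g:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semi-continuous.
- **H.3** $F$ has a minimizer $x^*$.

For $0<\gamma\le 1/L$, let $T(x)=\operatorname{prox}_{\gamma g}(x-\gamma\nabla f(x))$. The Forward–Backward algorithm (FB) iterates $T$ and has objective error $O(1/n)$. Its inertial version (i-FB) is

$$x_n=T(y_{n-1}),\qquad y_n=x_n+a_n(x_n-x_{n-1}).$$

The classical analysis [6, 13] takes $a_n=(s_n-1)/s_{n+1}$, where $\{s_n\}$ obeys Nesterov's rule

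$$s_{n+1}^2-s_{n+1}\le s_n^2. \tag{NR}$$

For $a_n=\frac n{n+b}$ with $b\ge3$ it gives the rate $O(n^{-2})$, see [7, 16]. Attouch and Cabot [3] treat general sequences under conditions of the same type.

Apidopoulos, Aujol and Dossal [1] studied the range $0<b<3$, where the rule fails, and proved

$$F(x_n)-F(x^*)=O(n^{-2b/3}). \tag{1.1}$$

Attouch, Chbani and Riahi [4] independently obtained every smaller exponent. The exponent $2b/3$ is optimal for the associated differential inclusion, already for the coercive function $|x|$, see [2].

This suggests that too much momentum makes i-FB slower than FB, with no rate left at $b=0$. Chen, Shi and Yuan [8] observed numerically that the algorithm still converges on a quadratic when $b=0$. They attributed this to the gradient correction described in [15], but their bound on the objective keeps the exponent of (1.1). For coercive problems, an $O(1/n)$ bound is known for a proximal heavy-ball method whose momentum stays away from $1$ [17]. Parameters in the whole interval $[0,1]$ are allowed in [11], where inertia is applied at every other iteration.

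We ask what rate a given momentum sequence actually yields. We work under one more hypothesis, which holds for some $R$ whenever $F$ is coercive and $x_0\in\operatorname{dom}F$:

- **H.4** The set $\{x: F(x)\le F(x_0)\}$ lies in the closed ball of center $x^*$ and radius $R>0$.

Our first result is that no rule is needed to keep the order of FB. For **every** sequence $\{a_n\}\subset[0,1]$, including sequences chosen adaptively,

$$F(x_n)-F(x^*)\le \frac{252\,R^2}{\gamma n}.$$

Our second result concerns all non-decreasing sequences in $[0,1]$. With the convention $1/0=+\infty$, define

$$\lambda_n=\tfrac23(1-a_n),\qquad S_1=1,\qquad S_{n+1}=S_n+1+\min\Big\{\lambda_nS_n,\ \frac1{\lambda_n}\Big\}. \tag{1.2}$$

Under H.1–H.4, the worst-case error over all dimensions is $R^2/(\gamma S_n)$, within a factor of order $\log^2n$ on either side. If $\limsup n(1-a_n)<3$, this holds within constant factors, and a single problem attains that order at all large $n$.

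Each term of (1.2) describes one mechanism. The term $1/\lambda_n$ is the speed of an overdamped descent. The term $\lambda_nS_n$ is the effect of friction on an oscillating trajectory, and it produces (1.1). The term $1$ comes from a dissipation that belongs to the discrete step and is absent from the differential inclusion.

As consequences, we find a second critical value $b=3/2$ for the sequence $\frac n{n+b}$ (Corollary 1), and a necessary and sufficient condition for a non-decreasing sequence to give the rate $n^{-2+o(1)}$ under H.1–H.4 (Corollary 2).

Section 2 collects definitions and a descent inequality. Section 3 states the results and proves the upper bounds. Section 4 constructs the worst cases. Elementary facts on (1.2) are proved in the Appendix.

## 2 Definitions and basic tools

We use the following standard facts [5]. The proximal operator is characterized by

$$x=\operatorname{prox}_{\gamma g}(y)\iff y-x\in\gamma\,\partial g(x). \tag{2.1}$$

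If $f$ is convex with $1$-Lipschitz gradient, then for all $x,y$,

$$\tfrac12\|\nabla f(x)-\nabla f(y)\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\tfrac12\|x-y\|^2. \tag{2.2}$$

We write $A_n\asymp A_n'$ when $A_n/A_n'$ stays between two positive constants.

**Definition 1** Given a sequence $\{a_n\}_{n\ge1}$, the worst-case error of i-FB at iteration $n$ is

$$W_n=\sup\frac{\gamma\,(F(x_n)-F(x^*))}{R^2}.$$

The supremum runs over all Hilbert spaces, all data satisfying H.1–H.4, and all $0<\gamma\le1/L$.

Replacing $(f,g)$ by $(\gamma f,\gamma g)$ and the step by $1$ leaves the iterates unchanged. **In all lemmas and proofs we therefore take $\gamma=1$, with $\nabla f$ being $1$-Lipschitz.**

The next lemma is the usual descent inequality [6], with the two remainders supplied by (2.2). They are needed to include the step $\gamma=1/L$.

**Lemma 1** *Let $y\in\mathcal H$, $x^+=T(y)$ and $u=y-x^+-\nabla f(y)+\nabla f(x^+)$. Then $u\in\partial F(x^+)$, and for every $x\in\mathcal H$,*

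$$F(x^+)+\tfrac12\|x^+-x\|^2+\tfrac12\|u\|^2+\tfrac12\|\nabla f(y)-\nabla f(x)\|^2\le F(x)+\tfrac12\|y-x\|^2. \tag{2.3}$$

*Proof* Put $G=y-x^+$ and $\Delta=\nabla f(y)-\nabla f(x^+)$. By (2.1), $G-\nabla f(y)\in\partial g(x^+)$, so $u=G-\Delta\in\partial F(x^+)$. Add the subgradient inequality for $g$ to the left inequality of (2.2) for the pairs $(x,y)$ and $(y,x^+)$. This gives

$$F(x)\ge F(x^+)+\langle G,x-x^+\rangle-\langle\Delta,G\rangle+\tfrac12\|\Delta\|^2+\tfrac12\|\nabla f(y)-\nabla f(x)\|^2 .$$

Expanding $\|G-\Delta\|^2$ and $\|y-x\|^2=\|G+x^+-x\|^2$ yields (2.3). □

## 3 Convergence analysis for a general momentum sequence

> **Algorithm 1** (i-FB). Let $0<\gamma\le1/L$, $\{a_n\}_{n\ge1}\subset[0,1]$ and $x_0=y_0\in\mathcal H$. For $n\ge1$, set
> $$x_n=T(y_{n-1}),\qquad y_n=x_n+a_n(x_n-x_{n-1}).$$

We use the sequences

$$\beta_n=1-a_n,\qquad d_n=x_n-x_{n-1},\qquad w_n=F(x_n)-F(x^*),\qquad E_n=w_n+\frac{\|d_n\|^2}{2\gamma}.$$

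**Theorem 1** *Assume H.1–H.3, and let $\{x_n\}$ be generated by Algorithm 1. Suppose that $\|x_n-x^*\|\le R$ for all $n\ge0$, which is the case under H.4. Then for all $n\ge1$,*

$$F(x_n)-F(x^*)+\frac{\|x_n-x_{n-1}\|^2}{2\gamma}\le\frac{252\,R^2}{\gamma n}. \tag{3.1}$$

**Theorem 2** *Let $\{a_n\}\subset[0,1]$ be non-decreasing, and let $S_n$ be given by (1.2).*

1. *There is an absolute constant $C$ such that for all $n\ge1$,*
$$\frac1{C\log^2(en)\,S_n}\le W_n\le\frac{C\log^2(en)}{S_n}. \tag{3.2}$$
2. *We have $W_n\asymp1/S_n$, with constants depending on $\{a_n\}$, under either of the conditions*
$$\limsup_{n\to\infty} n\beta_n<3, \tag{A}$$
$$\beta_n>0\ \text{ for all }n\quad\text{and}\quad\limsup_{n\to\infty}\Big(\frac1{\beta_{n+1}}-\frac1{\beta_n}\Big)<\frac13. \tag{B}$$
3. *Under (A), there is one problem satisfying H.1–H.4, in a separable Hilbert space, for which $F(x_n)-F(x^*)\asymp1/S_n$ for all large $n$.*

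*All these lower bounds can be realized with $f=0$, and also with $g=0$ and $\gamma=1/L$.*

Condition (B) belongs to the regime of Nesterov's rule, where upper bounds of this order go back to [3].

**Corollary 1** *Let $a_n=\frac n{n+b}$ with $0\le b<3$. Then for $n\ge2$,*

$$W_n\asymp\begin{cases}n^{-1}&\text{if }0\le b<3/2,\\ (n\log n)^{-1}&\text{if }b=3/2,\\ n^{-2b/3}&\text{if }3/2<b<3.\end{cases}$$

In particular, the order in Theorem 1 cannot be improved to $o(1/n)$, even for a fixed problem.

**Corollary 2** *Let $\{a_n\}\subset[0,1]$ be non-decreasing. Then $W_n=n^{-2+o(1)}$ if and only if*

$$1-a_n\le n^{-1+o(1)}\quad\text{and}\quad\max_{1\le m\le n}\Big(3\log\frac nm-\sum_{k=m}^{n-1}(1-a_k)\Big)=o(\log n). \tag{3.3}$$

Thus the threshold $3/n$ is required only on average. For example, the sequence with $1-a_n=\min\{1,5\cdot2^{-j}\}$ for $2^{j-1}\le n<2^j$ satisfies (3.3), although $\liminf n(1-a_n)=5/2$.

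*Proof (Corollary 1)* Condition (A) holds, and $\prod_{j=k}^{n-1}(1+\lambda_j)\asymp(n/k)^{2b/3}$ uniformly in $k\le n$. By Lemma 6(b) in the Appendix, $S_n\asymp\sum_{k\le n}(n/k)^{2b/3}$. Theorem 2 gives the result. □

*Proof (Corollary 2)* By (3.2), we must show that (3.3) is equivalent to $S_n=n^{2+o(1)}$. Lemma 6(a) gives $S_n\le n^2$.

Suppose that $S_n=n^{2+o(1)}$. The first condition follows from $S_n\le n+n/\lambda_n$. Moreover $\sum 1/S_k<\infty$ and $\log S_{k+1}\le\log S_k+\lambda_k+1/S_k$. Hence

$$\log S_n\le2\log m+\tfrac23\sum_{k=m}^{n-1}\beta_k+O(1)$$

uniformly in $m\le n$, which gives the second condition.

Conversely, assume (3.3) and fix $\eta>0$. Let $m$ be the last index in $[1,n]$ with $\lambda_m^2S_m\ge1$, or $m=1$ if there is none. The first condition gives $S_m\ge c_\eta m^2n^{-\eta}$ and $\sum\lambda_k^2<\infty$. For $m<k<n$ we have $S_{k+1}\ge(1+\lambda_k)S_k$. Therefore

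$$\log S_n\ge\log S_m+\sum_{k=m}^{n-1}\lambda_k-O(1)\ge(2-\eta-o(1))\log n.\qquad\square$$

**Remark 1** In Theorem 1, $R$ cannot be replaced by $\|x_0-x^*\|$. Take $\mathcal H=\mathbb R$, $\gamma=1$, $a_n\equiv1$, $f=0$, $x_0=-1$ and $g(x)=\max\{-x,0,(x-N+2)/2\}$, with $N\ge2$. Then $x_n=n-1$ for $n<N$ and $x_N=N-3/2$. Thus $w_N=1/4$, although $x_0$ is at distance $1$ from the minimizer $0$.

The upper bounds rest on three inequalities. The first describes the decay of $E_n$, and the second compares the iterate with $x^*$. A combination of these two underlies the Lyapunov analysis of [1]. The third shows that a bounded trajectory cannot carry energy without dissipating it, even when $a_n=1$. It is modelled on the multiplier argument for damped wave equations.

Until the end of this section we translate so that $x^*=0$, and we set

$$\begin{aligned}
u_n&=y_n-x_{n+1}-\nabla f(y_n)+\nabla f(x_{n+1}),& r_n&=\nabla f(y_n)-\nabla f(x_n),\\
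D_n&=\tfrac12\|u_n\|^2+\tfrac12\|r_n\|^2,& I_n&=\tfrac12\|x_n\|^2-\tfrac12\|x_{n-1}\|^2,\\
Q_n&=f(0)-f(x_n)+\langle\nabla f(x_n)-d_n,x_n\rangle,& J_n&=\langle d_n,x_{n-1}\rangle .
\end{aligned}$$

Note that

$$\langle d_n,x_n\rangle=J_n+\|d_n\|^2=I_n+\tfrac12\|d_n\|^2. \tag{3.4}$$

**Lemma 2** *Let $\{a_n\}\subset[0,1]$. For all $n\ge1$,*

$$E_{n+1}+\tfrac{1-a_n^2}2\|d_n\|^2+D_n\le E_n, \tag{3.5}$$

$$E_{n+1}+J_{n+1}-J_n+\beta_nI_n\le\tfrac{1+a_n+a_n^2}2\|d_n\|^2. \tag{3.6}$$

*Hypothesis H.4 implies $\sup_{n\ge0}\|x_n\|\le R$. Whenever this bound holds, we also have*

$$E_{n+1}+Q_{n+1}-Q_n\le\beta_n\langle d_n,x_n\rangle+R\sqrt{10D_n}, \tag{3.7}$$

$$E_1\le2R^2,\qquad|J_n|\le R\sqrt{2E_n},\qquad|Q_n|\le2R\sqrt{E_n}. \tag{3.8}$$

*Proof* Inequality (3.5) is (2.3) with $y=y_n$ and $x=x_n$. With $y=x=x_0$ we get $E_1\le w_0$. Hence $w_n\le w_0$ for all $n$, and H.4 bounds the iterates.

With $y=y_n$ and $x=0$, (2.3) gives

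$$E_{n+1}+J_{n+1}\le a_n\langle d_n,x_n\rangle+\tfrac{a_n^2}2\|d_n\|^2 .$$

By (3.4), $a_n\langle d_n,x_n\rangle=J_n-\beta_nI_n+\frac{1+a_n}2\|d_n\|^2$, and (3.6) follows. The same choice with $y=x_0$ gives $E_1\le-J_1\le2R^2$.

For (3.7), the definitions of $u_n$ and $r_n$ give

$$\big(\nabla f(x_{n+1})-d_{n+1}\big)-\big(\nabla f(x_n)-d_n\big)=\beta_nd_n+u_n+r_n .$$

Using the right inequality of (2.2), we deduce

$$\begin{aligned}Q_{n+1}-Q_n&=f(x_n)-f(x_{n+1})+\langle\nabla f(x_{n+1})-d_{n+1},d_{n+1}\rangle+\langle\beta_nd_n+u_n+r_n,x_n\rangle\\&\le-\tfrac12\|d_{n+1}\|^2+\beta_n\langle d_n,x_n\rangle+R\|u_n\|+R\|r_n\|.\end{aligned}$$

Since $u_n\in\partial F(x_{n+1})$, we have $w_{n+1}\le R\|u_n\|$. Adding these inequalities and using $2\|u_n\|+\|r_n\|\le\sqrt{10D_n}$ proves (3.7).

The bound on $J_n$ is immediate. Since $-\nabla f(0)\in\partial g(0)$, (2.2) gives $\frac12\|\nabla f(x_n)-\nabla f(0)\|^2\le w_n$. By convexity,

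$$0\le f(0)-f(x_n)+\langle\nabla f(x_n),x_n\rangle\le\langle\nabla f(x_n)-\nabla f(0),x_n\rangle\le R\sqrt{2w_n}.$$

Thus $|Q_n|\le R(\sqrt{2w_n}+\|d_n\|)\le2R\sqrt{E_n}$. □

*Proof (Theorem 1)* We have $\beta_n^2\le1-a_n^2$. By the Cauchy–Schwarz inequality and (3.5), the right side of (3.7) is at most $R\sqrt{12(E_n-E_{n+1})}$. Sum over $k\le n<k+j$, where $k,j\ge1$. Since $E_n$ is non-increasing, (3.8) gives

$$jE_{k+j}\le4R\sqrt{E_k}+R\sqrt{12jE_k}.$$

As $(4+\sqrt{12})^2<56$, we obtain

$$E_{k+j}^2\le\frac{56R^2}{j}\,E_k. \tag{3.9}$$

Estimate (3.1) holds for $n=1$ by (3.8). For $n\ge2$, take $k=\lceil n/2\rceil$ and $j=\lfloor n/2\rfloor$, so that $kj\ge2n^2/9$. By induction,

$$E_n^2\le\frac{56\cdot252\,R^4}{kj}\le\frac{252^2R^4}{n^2}.\qquad\square$$

**Remark 2** The proof does not depend on how $a_n$ is selected, so it covers every restart test that acts only by resetting the momentum, as in [14].

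Also, (3.9) only uses a bound on $\|x_n-x^*\|$ for $n\ge k$. If $F(x)-F(x^*)\ge\frac\alpha2\|x-x^*\|^2$ for all $x$, with $\alpha>0$, it follows that $E_n$ is at least halved every $\lceil448/(\alpha\gamma)\rceil$ iterations, for any $\{a_n\}\subset[0,1]$. For linear convergence with constant momentum in $(0,1)$, see [12].

We turn to Theorem 2. Let $\psi_n(s)=\min\{\lambda_ns,1/\lambda_n\}$. For $\varepsilon\in(0,1]$, define a slightly slower version of (1.2):

$$M_1=1,\qquad M_{n+1}=M_n+1+\big(1-\varepsilon\min\{1,\lambda_n\sqrt{M_n}\}\big)\psi_n(M_n). \tag{3.10}$$

**Lemma 3** *If $\{a_n\}\subset[0,1]$ is non-decreasing and $\sup_{n\ge0}\|x_n\|\le R$, then $M_nE_n\le CR^2/\varepsilon^2$ for all $n\ge1$, with $C$ an absolute constant.*

The proof has three steps.

1. We combine the three inequalities of Lemma 2 to estimate the variation of $M_nE_n$.
2. On an interval where $M_nE_n$ is large, the margin left in (3.10) produces a dissipation.
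3. After summation by parts, this dissipation dominates the remaining terms.

*Proof* Put

$$t_n=\lambda_n\sqrt{M_n},\qquad\mu_n=\min\{1,t_n\},\qquad\nu_n=\min\{1,1/t_n\},\qquad\ell_n=\psi_n(M_n).$$

Then $\ell_n=\mu_n\nu_n\sqrt{M_n}$, $\ \beta_n\ell_n=\frac32\mu_n^2$, and $M_n\le M_{n+1}\le3M_n$.

*Step 1.* Multiply (3.5) by $M_n$, (3.6) by $\ell_n$ and (3.7) by $3$, and add. The terms in $\|d_n\|^2$ coming from (3.5) and (3.6) can be dropped, because $\ell_n\le\frac23(1-a_n)M_n$ and $\frac23(1+a+a^2)\le1+a$ on $[0,1]$. Also $3R\sqrt{10D_n}-M_nD_n\le45R^2/(2M_n)$. Using (3.4), we obtain

$$M_{n+1}E_{n+1}-M_nE_n+(2+\varepsilon\mu_n\ell_n)E_{n+1}\le\frac{45R^2}{2M_n}+Z_n, \tag{3.11}$$

where

$$Z_n=-\ell_n(J_{n+1}-J_n)+\big(3\beta_n-\tfrac32\mu_n^2\big)I_n-3(Q_{n+1}-Q_n)+\tfrac32\beta_n\|d_n\|^2 .$$

*Step 2.* It suffices to bound $K=M_NE_N$ at indices $N$ for which $K=\max_{n\le N}M_nE_n$ and $K\ge135R^2$. By (3.8), there is a last index $k<N$ with $M_kE_k\le K/2$. For $k\le n<N$ we then have

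$$E_{n+1}\ge\frac K{2M_{n+1}}\ge\frac{45R^2}{2M_n}.$$

Set

$$\rho_n=\sqrt{M_{n+1}/M_n},\qquad\sigma_n=\mu_n(\rho_n-1),\qquad\Sigma=\sum_{n=k}^{N-1}\sigma_n .$$

Since $\rho_n-1\le\frac{1+\ell_n}{2M_n}\le\frac{3(1+\ell_n)}{2M_{n+1}}$, we get

$$(1+\varepsilon\mu_n\ell_n)E_{n+1}\ge\varepsilon\mu_n(1+\ell_n)\frac K{2M_{n+1}}\ge\frac\varepsilon3K\sigma_n .$$

Summing (3.11) therefore gives

$$\frac K2+\frac\varepsilon3K\Sigma\le\sum_{n=k}^{N-1}Z_n. \tag{3.12}$$

*Step 3.* As $\lambda_n$ is non-increasing, $t_{n+1}\le\rho_nt_n$. Hence $\mu_{n+1}-\mu_n\le\sigma_n$. If $\nu_{n+1}<\nu_n$, then $t_{n+1}>1$, so $\mu_n\ge1/\rho_n$ and

$$\nu_n-\nu_{n+1}\le1-1/\rho_n\le\sigma_n .$$

Both sequences take values in $[0,1]$. Each of them therefore has total variation at most $1+2\Sigma$ on $[k,N]$. It follows that

$$\sum_{n=k}^{N-1}\frac{|\ell_{n+1}-\ell_n|}{\sqrt{M_{n+1}}}\le\sum_{n=k}^{N-1}\big(|\mu_{n+1}\nu_{n+1}-\mu_n\nu_n|+\sigma_n\big)\le2+5\Sigma .$$

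We now bound the four parts of $\sum Z_n$.

- We have $|J_n|\le R\sqrt{2K/M_n}$ and $\ell_n\le\sqrt{M_n}$. Summation by parts bounds the first part by $R\sqrt{2K}(4+5\Sigma)$.
- The $I_n$ are the increments of a sequence in $[0,R^2/2]$. Their coefficients are bounded by $3$ in absolute value and have total variation at most $6+6\Sigma$. The second part is thus at most $6R^2(1+\Sigma)$.
- By (3.8), the third part is at most $12R\sqrt K$.
- By (3.5), the fourth part is at most $3E_1\le6R^2$.

Since $R\le\sqrt K$, (3.12) yields $\varepsilon K(1+\Sigma)\le C'R\sqrt K(1+\Sigma)$, with $C'$ absolute. This proves the lemma. □

*Proof (Theorem 2, upper bounds)* Fix $n$ and take $\varepsilon=1/\log(en)$. By Lemma 6(a), $M_n\ge S_n^{1-\varepsilon}\ge e^{-2}S_n$. Lemma 3 then gives the upper bound in (3.2). Under (A) or (B), Lemma 6(b) and (c) provide a fixed $\varepsilon$ for which $M_n\asymp S_n$, and so $W_n=O(1/S_n)$. □

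## 4 The worst cases

We first take $f=0$ and $F=g$. By (2.1), a sequence is then generated by i-FB exactly when

$$y_{n-1}-x_n\in\partial F(x_n)\qquad(n\ge1). \tag{4.1}$$

We prescribe the trajectory and recover $F$ as a supremum of affine functions, as is usual in performance estimation [18]. The trajectory will keep moving into new orthogonal directions. This device is familiar from examples of weak but not strong convergence, such as Hundal's [10]; see [9] for FISTA. Here we also have to control the exact rate at which energy is lost.

### 4.1 A constant slope and a slowly decaying orbit

Let $\{a_n\}\subset[0,1]$ be non-decreasing, and define

$$\tau_1=1,\qquad\tau_{n+1}=1+a_n\tau_n,\qquad B_0=0,\qquad B_n=\sum_{k=1}^n\tau_k .$$

By induction, $\tau_n\le\tau_{n+1}\le1/\beta_n$.

On $\mathbb R$, take $F(x)=|x|/(2B_N)$ and $x_0=1$. By (4.1), $x_n=1-B_n/(2B_N)$ for $n\le N$. Hence

$$W_N\ge\frac1{4B_N}. \tag{4.2}$$

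When the friction is small we need a different example.

**Lemma 4** *There are absolute constants $c_1\in(0,\frac14]$, $c_2>0$ and $C_1\ge2$ with the following property. Let $p\ge1$ and $p+2\le N\le\infty$, and suppose that*

$$\beta_n\sqrt{S_n}\le c_1\quad\text{for all integers }n\in[p,N]. \tag{4.3}$$

*Then there exist a number $0<v\le S_{p+1}^{-1/2}$, a Lipschitz convex function $H\ge0$ on $L^2(\mathbb R)$, and points $z_k$ in the unit ball, for $0\le k\le N-p$, such that:*

1. *$H(z_0)=H(z_1)=0$, $\ \|z_1-z_0\|\le v$, and $\langle z_1-z_0,z_k-z_1\rangle\ge-v^2/2$ for $k\ge1$.*
2. *For $1\le k<N-p$, the vector $q_{k+1}=a_{p+k}(z_k-z_{k-1})-(z_{k+1}-z_k)$ belongs to $\partial H(z_{k+1})$.*
3. *If $k\ge C_1\sqrt{S_{p+1}}$, then $H(z_k)\ge c_2/S_{p+k}$ and $\|q_k\|^2\le H(z_k)$.*

The points $z_k$ move on a sphere with speed $v_k$. Convexity allows the value $H(z_k)$ to be as large as about $v_k^2$. A feedback on the speed keeps the value just below this limit. Only a third of the energy is then kinetic and exposed to friction, which explains the factor $2/3$ in (1.2).

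*Proof* In this proof we write $\beta_k,S_k$ for $\beta_{p+k},S_{p+k}$. By (4.3), $S_{k+1}=(1+\frac23\beta_k)S_k+1$.

*Step 1: the curve.* Fix an even function $\phi\ge0$ in $C^\infty(\mathbb R)$, supported in $[-\frac12,\frac12]$ and non-increasing on $[0,\infty)$, with $\|\phi'\|_{L^2}=1$. Then $\|\phi\|_{L^2}\le1$. Set

$$X(s)=\phi(\cdot-s),\qquad\Gamma(s)=\langle X'(s),X'(0)\rangle,\qquad\kappa=\|\phi''\|_{L^2}^2 .$$

Each derivative of $X$ has constant norm, so $X(s)\perp X'(s)$ and $X'(s)\perp X''(s)$. Integration by parts gives

$$\langle X''(\sigma),X(s)\rangle=-\Gamma(s-\sigma),\qquad\langle X'''(\sigma),X'(s)\rangle=-\langle X''(\sigma),X''(s)\rangle .$$

Choose $s_*\in(0,1)$ such that $\Gamma(s)\ge0$ and $\langle X''(s),X''(0)\rangle\ge\kappa/2$ for $|s|\le s_*$. The function $\Gamma$ is continuous, compactly supported, and less than $\Gamma(0)=1$ away from $0$. Hence

$$\sup_{|s|\ge s_*}\Gamma(s)<1. \tag{4.4}$$

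Below, $\delta>0$ is a small constant depending only on $\phi$. The constants in $O(\cdot)$ depend only on $\phi$, and not on $\delta$. We take $c_1=e^{-2}\delta^4$.

*Step 2: the speeds.* Start from $s_0=0$, $v_1=v=\delta^2/\sqrt{S_1}$ and $h_0=h_1=0$. Put $z_k=X(s_k)$, and for $k\ge1$ define recursively

$$s_k=s_{k-1}+v_k,\qquad\theta_k=1-\frac{h_k}{v_k^2},\qquad\xi_k=\frac{\beta_k}3+\delta\theta_kv_k,$$

$$v_{k+1}=(1-\xi_k)v_k,\qquad h_{k+1}=h_k+\langle q_{k+1},z_{k+1}-z_k\rangle,$$

with $q_{k+1}$ as in the statement. We show by induction that

$$0<v_k\le\delta^2,\qquad v_k\le\theta_k\le1,\qquad Y_k:=v_k^{-2}e^{4\theta_k}\le e^4\delta^{-4}S_k. \tag{4.5}$$

This holds for $k=1$. If it holds at $k$, then

$$v_k\ge\frac{e^{-2}\delta^2}{\sqrt{S_k}},\qquad\beta_k\le\delta^2v_k,\qquad0\le\xi_k\le2\delta v_k. \tag{4.6}$$

In particular $0<v_{k+1}\le v_k$. Put

$$\omega_k=(1-\beta_k)v_k-v_{k+1}=\delta\theta_kv_k^2-\tfrac23\beta_kv_k=O(\delta v_k^2).$$

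A Taylor expansion at $s_k$ gives

$$q_{k+1}=\omega_kX'(s_k)-\frac{(1-\beta_k)v_k^2+v_{k+1}^2}2X''(s_k)+\frac{(1-\beta_k)v_k^3-v_{k+1}^3}6X'''(s_k)+O(v_k^4).$$

By (4.6), this reduces to

$$q_{k+1}=\omega_kX'(s_k)-v_k^2X''(s_k)+O(\delta v_k^3). \tag{4.7}$$

Since $z_{k+1}-z_k=v_{k+1}X'(s_k)+\frac12v_k^2X''(s_k)+O(v_k^3)$, we deduce

$$h_{k+1}-h_k=\omega_kv_k-\Big(\frac\kappa2+O(\delta)\Big)v_k^4. \tag{4.8}$$

Now $v_{k+1}^2-v_k^2=-2\xi_kv_k^2+O(\delta^2v_k^4)$ and $2\xi_kv_k^2+\omega_kv_k=3\delta\theta_kv_k^3$. Therefore

$$\theta_{k+1}v_{k+1}^2=(1-3\delta v_k)\theta_kv_k^2+\Big(\frac\kappa2+O(\delta)\Big)v_k^4. \tag{4.9}$$

As $\xi_k\le(\delta+\delta^2)v_k$, we have $1\le v_k^2/v_{k+1}^2\le1+\frac52\delta v_k$ for small $\delta$. Hence

$$(1-3\delta v_k)\theta_k+\frac\kappa4v_k^2\le\theta_{k+1}\le\Big(1-\frac\delta2v_k\Big)\theta_k+\kappa v_k^2. \tag{4.10}$$

For small $\delta$, the left side is at least $v_k\ge v_{k+1}$, and the right side is at most $1$. Finally,

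$$\log\frac{Y_{k+1}}{Y_k}\le2\xi_k-2\delta\theta_kv_k+O(v_k^2)=\tfrac23\beta_k+O(v_k^2).$$

Since $\beta_k\le v_k$ and $v_k^2Y_k\le e^4$, this gives $Y_{k+1}\le(1+\frac23\beta_k)Y_k+O(1)$. The last term is at most $e^4\delta^{-4}$ for small $\delta$. This completes the induction. In particular, $h_k\ge0$ for all $k$.

*Step 3: convexity.* For $k\ge2$, let $A_k(z)=h_k+\langle q_k,z-z_k\rangle$. We claim that

$$A_k(0)\le0\qquad\text{and}\qquad A_k(z_j)\le h_j\quad\text{for all }j\ge0. \tag{4.11}$$

By (4.7), $\langle q_k,z_k\rangle=v_k^2+O(\delta v_k^3)$. By (4.5), $h_k\le v_k^2-v_k^3$. This proves the first inequality. For the second we distinguish three cases.

*Case $|s_j-s_k|\ge2$.* The supports of $q_k$ and $z_j$ are disjoint. Thus $A_k(z_j)=A_k(0)\le0\le h_j$.

*Case $s_*\le|s_j-s_k|<2$.* By (4.6), all speeds with indices between $j$ and $k$ are at most $2v_k$. Since $h_{i+1}-h_i=O(\delta v_i^3)$ by (4.8), we get $h_j=h_k+O(\delta v_k^2)$. Also $q_k=-v_k^2X''(s_k)+O(\delta v_k^2)$. Hence

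$$A_k(z_j)-h_j=v_k^2\big(\Gamma(s_j-s_k)-1+O(\delta)\big),$$

which is negative by (4.4).

*Case $|s_j-s_k|<s_*$.* For $i\ge2$, put $\Delta_i(s)=(A_{i+1}-A_i)(X(s))$. The definition of $h_{i+1}$ gives $\Delta_i(s_i)=0$. Subtracting two consecutive instances of (4.7), we find

$$q_{i+1}-q_i=(\omega_i-\omega_{i-1})X'(s_i)-v_{i-1}^3X'''(s_i)+O(\delta v_{i-1}^3).$$

The sequence $\beta_iv_i$ is non-increasing, so (4.9) yields $\omega_i-\omega_{i-1}\ge-3\delta^2v_{i-1}^3$. By the choice of $s_*$,

$$\Delta_i'(s)\ge\Big(\frac\kappa2-O(\delta)\Big)v_{i-1}^3>0\qquad\text{for }|s-s_i|\le s_* .$$

On this interval $\Delta_i(s)$ therefore has the sign of $s-s_i$. If $j\ge k$, it follows that

$$h_j-A_k(z_j)=\sum_{i=k}^{j-1}\Delta_i(s_j)\ge0 .$$

If $j<k$, it follows in the same way that $A_k(z_j)\le A_{\max\{j,2\}}(z_j)$. The right side equals $h_j$ for $j\ge1$. For $j=0$ it equals

$$-\langle q_2,z_1-z_0\rangle=-\omega_1v_1+O(v_1^4)=-\big(\delta+O(\delta^2)\big)v_1^3<0,$$

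where we used $\theta_1=1$. This proves (4.11).

Define $H=\max\{0,\sup_{k\ge2}A_k\}$. The slopes $q_k$ are bounded and $A_k(0)\le0$, so $H$ is convex and Lipschitz. By (4.11), $H(z_k)=h_k$ for $k\ge0$ and $q_k\in\partial H(z_k)$ for $k\ge2$. This gives assertion 2.

*Step 4: assertions 1 and 3.* The curve has unit speed, so $\|z_1-z_0\|\le v$. The function $\phi$ is a positive mixture of indicators of centered intervals, so $s\mapsto\langle X(s),X(0)\rangle$ is non-increasing on $[0,\infty)$. Hence $\langle z_1-z_0,z_k\rangle\ge0$ for $k\ge1$. Since $\|z_0\|=\|z_1\|$, we also have $\langle z_1-z_0,z_1\rangle=\frac12\|z_1-z_0\|^2$. Assertion 1 follows.

For small $\delta$, (4.10) gives $\theta_{k+1}-\frac14\le(1-\frac\delta2v_k)(\theta_k-\frac14)$. Thus $\theta_k\le\frac14+e^{-\delta s_{k-1}/2}$. By (4.6) and Lemma 6(a),

$$s_{k-1}\ge e^{-2}\delta^2\sum_{i=1}^{k-1}\frac1{\sqrt{S_1}+i-1}\ge e^{-2}\delta^2\log\Big(1+\frac{k-1}{\sqrt{S_1}}\Big).$$

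For a suitable $C_1$, we therefore have $\theta_k\le\frac12$, that is $h_k\ge v_k^2/2$, whenever $k\ge C_1\sqrt{S_1}$. Together with (4.6) and $\|q_k\|=O(v_k^2)$, this proves assertion 3. □

### 4.2 Reaching the orbit from rest

The algorithm starts with zero velocity, while the orbit requires a prescribed velocity at time $p+1$. We let the iterates gain speed on a slope, and then deflect them onto the orbit with three linear constraints.

**Lemma 5** *In the setting of Lemma 4, there is a problem on $\mathbb R^2\times L^2(\mathbb R)$ with $f=0$, satisfying H.1–H.4 with*

$$R=4+\frac{8vB_p}{\tau_p},$$

*whose iterates satisfy $w_{p+k}=H(z_k)$ and $(0,0,q_k)\in\partial F(x_{p+k})$ for $2\le k\le N-p$.*

*Proof* By (4.3), $a_n\ge\frac12$ for $n\ge p$. Put $\eta=4v/(a_p\tau_p)$ and $a=a_{p+1}$, and define

$$x_n=\begin{cases}\big(\eta(B_n-B_p),\,0,\,z_0\big)&\text{for }0\le n\le p,\\(2v,\,v,\,z_1)&\text{for }n=p+1,\\\big(2v,\,(1+a)v,\,z_{n-p}\big)&\text{for }p+2\le n\le N.\end{cases}$$

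Let $V=(2v,-v,z_0-z_1)$. Let $\mathcal C$ be the closed convex set of points $x=(\zeta,\chi,z)$ such that

$$\langle V,x-x_{p+1}\rangle\le0,\qquad\zeta\le2v,\qquad\chi\le(1+a)v,\qquad\|x-x_p\|\le R .$$

All the points $x_n$ satisfy the last three constraints. They also satisfy the first, since assertion 1 of Lemma 4 gives

$$\langle V,x_n-x_{p+1}\rangle\le\begin{cases}-4v^2+v^2+v^2&\text{for }n\le p,\\-av^2+v^2/2&\text{for }n\ge p+2.\end{cases}$$

Define $F(\zeta,\chi,z)=\eta\max\{-\zeta,0\}+H(z)$ on $\mathcal C$, and $F=+\infty$ elsewhere. Then $\min F=F(x_p)=0$, and H.4 holds with $x^*=x_p$. A direct computation gives

$$y_{n-1}-x_n=\begin{cases}(-\eta,0,0)&\text{for }1\le n\le p,\\V&\text{for }n=p+1,\\(2av,0,q_2)&\text{for }n=p+2,\\(0,a_{p+2}\,av,q_3)&\text{for }n=p+3,\\(0,0,q_{n-p})&\text{for }n\ge p+4.\end{cases}$$

Each vector is the sum of a subgradient of $\eta\max\{-\zeta,0\}+H(z)$ at $x_n$ and a normal vector to $\mathcal C$ at $x_n$. The normal vector is non-zero only for $n=p+1,p+2,p+3$, where it comes from the first, second and third constraint respectively. Hence (4.1) holds, and the conclusions follow. □

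### 4.3 Proof of the lower bounds

*Proof (Theorem 2, lower bounds)* In this proof $C$ denotes absolute constants. Fix $N$, and let $m$ be the smallest positive integer such that $\beta_n\sqrt{S_n}\le c_1$ for all $m<n\le N$. We first show that

$$\tau_m\le C\sqrt{S_m},\qquad B_m\le CS_m\log(eN). \tag{4.12}$$

This is clear if $m=1$. Otherwise $\beta_m\sqrt{S_m}>c_1$, and the first bound follows from $\tau_m\le1/\beta_m$.

For the second bound we use $B_m\le1+\sum_{k<m}1/\lambda_k$. If $\lambda_k^2S_k\ge1$, then $1/\lambda_k\le S_{k+1}-S_k$. If not, then $S_{k+1}\ge(1+\lambda_k)S_k$, and

$$\frac1{\lambda_k}\le\frac{\lambda_k}{\lambda_m^2}\le CS_m\log\frac{S_{k+1}}{S_k}.$$

Summing and using $S_m\le N^2$ proves (4.12).

Let $p=m+1+\lceil\sqrt{S_m}\rceil$. Then $p-m\le3\sqrt{S_m}$, and $\sqrt{S_{p+1}}\le5\sqrt{S_m}$ by Lemma 6(a).

Suppose first that $N\le p+5C_1\sqrt{S_m}$. Since $\tau_{n+1}\le\tau_n+1$,

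$$B_N\le B_m+(N-m)\tau_m+(N-m)^2\le CS_N\log(eN).$$

The lower bound in (3.2) then follows from (4.2).

Suppose now that $N>p+5C_1\sqrt{S_m}$. Lemmas 4 and 5 apply and give $w_N\ge c_2/S_N$. It remains to bound $R$. Since $\beta_{m+1}\le c_1/\sqrt{S_m}$,

$$\tau_p\ge\sum_{i=0}^{p-m-1}a_{m+1}^i\ge(p-m)(1-2c_1)\ge\tfrac12\sqrt{S_m}.$$

Moreover $B_p\le B_m+(p-m)\tau_p$ and $v\le S_m^{-1/2}$. By (4.12), $R\le C\log(eN)$. This proves the lower bound in (3.2).

Under (A), Lemma 6(b) gives $\beta_n\sqrt{S_n}\to0$. We may then apply Lemmas 4 and 5 with a fixed $p$ and $N=\infty$. This yields a single problem with $w_n\ge c_2/S_n$ for all large $n$, which proves assertion 3. For the finitely many remaining $n$, the lower bound on $W_n$ follows from (4.2).

Under (B), Lemma 6(c) gives $B_n\le1+\sum_{k<n}1/\lambda_k=O(S_n)$, and (4.2) suffices.

Finally we pass to smooth problems. For any of the functions $F$ above, consider its Moreau envelope

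$$\widehat F(x)=\min_y\big\{F(y)+\tfrac12\|x-y\|^2\big\}.$$

It is convex with $1$-Lipschitz gradient, it has the same minimizers and the same minimum $0$, and $x-\nabla\widehat F(x)=\operatorname{prox}_F(x)$, see [5]. The choice $f=\widehat F$, $g=0$, $\gamma=L=1$ thus generates the same iterates.

If $\widehat F(x)\le\widehat F(x_0)$, then $y=\operatorname{prox}_F(x)$ satisfies $F(y)\le F(x_0)$ and $\|x-y\|^2\le2\widehat F(x_0)\le R^2$. Hence H.4 holds with radius $2R$.

At every iterate used in the lower bounds there is $q\in\partial F(x_n)$ with $\|q\|^2\le F(x_n)$. Therefore

$$\widehat F(x_n)\ge F(x_n)-\tfrac12\|q\|^2\ge\tfrac12F(x_n),$$

and the lower bounds lose at most a factor $8$. □

**Remark 3** We have not determined whether the logarithmic factors in (3.2) are necessary when neither (A) nor (B) holds. Theorem 2 uses the monotonicity of $\{a_n\}$ in both directions. Its lower bounds concern the worst case over all dimensions, and do not exclude faster rates in a fixed finite dimension.

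## Appendix

**Lemma 6** *Let $\{a_n\}\subset[0,1]$ be non-decreasing, and let $S_n$ and $M_n$ be given by (1.2) and (3.10).*

*(a) We have $\sqrt{S_{n+1}}\le\sqrt{S_n}+1$, $\ n\le S_n\le n^2$, and $S_n^{1-\varepsilon}\le M_n\le S_n$.*

*(b) Under (A), $\beta_n\sqrt{S_n}\to0$, and for every $\varepsilon\in(0,1]$,*

$$M_n\asymp S_n\asymp P_n:=\sum_{k=1}^n\prod_{j=k}^{n-1}(1+\lambda_j).$$

*(c) Under (B), for $\varepsilon$ small enough, $M_n\asymp S_n\asymp1+U_n$, where $U_n=\sum_{k<n}1/\lambda_k$.*

*Proof* (a) The first two claims follow from $0\le\psi_n(s)\le\sqrt s$. As $\psi_n$ is non-decreasing, $M_n\le S_n$ by induction. Moreover,

$$M_{n+1}\ge M_n+1+(1-\varepsilon)\psi_n(M_n). \tag{5.1}$$

We have $\psi_n(ts)\ge t\psi_n(s)$ for $t\in[0,1]$. By concavity,

$$S_{n+1}^{1-\varepsilon}\le S_n^{1-\varepsilon}+(1-\varepsilon)S_n^{-\varepsilon}\big(1+\psi_n(S_n)\big)\le S_n^{1-\varepsilon}+1+(1-\varepsilon)\psi_n(S_n^{1-\varepsilon}).$$

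Comparison with (5.1) gives $S_n^{1-\varepsilon}\le M_n$ by induction.

(b) We have $P_{n+1}=(1+\lambda_n)P_n+1$, so $M_n\le S_n\le P_n$. By (A), there is $q\in(1,2)$ with $\lambda_n\le q/n$ for large $n$. Hence $P_n=O(n^q)$ and $\lambda_n\sqrt{P_n}\to0$. The numbers $e_n=\lambda_n^2\sqrt{P_n}$ are summable, and for large $n$,

$$M_{n+1}\ge(1+\lambda_n-e_n)M_n+1\ge(1-e_n)\frac{M_n}{P_n}P_{n+1}.$$

Thus $\inf_nM_n/P_n>0$.

(c) Since $1/\lambda_k\ge3/2$, we have $M_n\le S_n\le1+\frac53U_n$. By (B), there is $\theta\in(0,\frac12)$ with $\lambda_{n+1}^{-1}-\lambda_n^{-1}\le\theta$ for large $n$. If $\lambda_n\not\to0$, then $\lambda_n^2U_n\to\infty$. If $\lambda_n\to0$, the Stolz–Cesàro theorem gives

$$\limsup\frac{\lambda_n^{-2}}{U_n}\le\limsup\lambda_n\big(\lambda_{n+1}^{-2}-\lambda_n^{-2}\big)\le2\theta<1 .$$

In both cases, for small $\varepsilon\le\frac12$ there is $n_0$ such that $(1-\varepsilon)\lambda_n^2U_n\ge1$ for $n\ge n_0$. Choose $c\in(0,\frac12]$ with $M_{n_0}\ge cU_{n_0}$. Then $(1-\varepsilon)\psi_n(cU_n)\ge c/\lambda_n$ for $n\ge n_0$, and (5.1) gives $M_n\ge cU_n$ by induction. □
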